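# Can Nonlinear Heads Make Invariant Risk Minimization Capture Invariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath et al. (2021) showed that Invariant Risk Minimization (IRM) with a linear head can select a non-invariant predictor that extrapolates worse than ERM. We show that this failure is not caused by linearity, and that it can be total. For polynomial heads of any fixed degree, neural heads of any fixed architecture, and many infinite-dimensional classes, we construct environments on which exact IRM and ERM both have worst-case loss arbitrarily close to zero, while IRM with the given heads does essentially no better than predicting $0$. This holds for the square and logistic losses, even if invariance is enforced on every test environment. When the only spurious feature is the color bit of Colored-MNIST, each of these classes can still miss the optimal worst-case loss by an arbitrarily large factor.

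## 1 INTRODUCTION

A model trained to diagnose a disease from X-rays may learn to recognize the scanner instead, because sicker patients are sent to particular machines. Data from several hospitals should expose this shortcut, since the scanner means something different in each. Invariant Risk Minimization (Arjovsky et al., 2019) turns this idea into an objective. It asks for a representation $\varphi$ on which a single *head* $w$ is optimal in every environment.

In practice the head is only compared with members of a class $\mathcal W$, usually the linear functions. Kamath et al. (2021) found that this matters. On a two-bit model of Colored-MNIST, IRM with linear heads uses the color even more than ERM does, however many environments it is given. They called for algorithms that handle nonlinear $\mathcal W$, a direction also raised by Arjovsky et al. (2019, Section 3.3).

Their example leaves room for hope. It has four inputs, so cubic heads already realize every function of a scalar representation, and the gap disappears. Does some moderately rich class of heads remove the gap in general, or at least limit the damage?

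**Our Contributions.** We answer both questions negatively.

In Section 3 we prove that, for every standard finitely parameterized class of heads, the gap can be as large as the definition of invariance allows. The table compares out-of-distribution square losses, where $\alpha$ is the label noise and $\varepsilon>0$ is arbitrary.

| | Heads | Exact IRM | ERM | IRM with these heads | Zero predictor |
|---|---|---|---|---|---|
| Kamath et al., $\alpha=0.1$ | linear | $0.18$ | $0.28$ | $0.38$ | $0.5$ |
| Theorem 2, $\alpha=0.1$ | any class in Definition 1 | $0.18$ | $\le0.18+\varepsilon$ | $>0.5-\varepsilon$ | $0.5$ |
| Theorem 2, small $\alpha$ | any class in Definition 1 | $\le\varepsilon$ | $\le\varepsilon$ | $>0.5-\varepsilon$ | $0.5$ |

The first row is evaluated at their test environment, and the others are worst-case losses. The separation is stronger even for linear heads. It also holds for every $\alpha\in(0,\frac12)$, whereas in this range the two-bit example needs $\alpha<0.1465$.

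In Section 4 we keep the two-bit model's color mechanism unchanged and only allow the digit more values. Every class in Definition 1 can still fail there, by an unbounded factor.

## 2 INVARIANT RISK MINIMIZATION

An environment $e\in\mathcal E$ is a distribution $\mathcal D_e$ on $\mathcal X\times\mathcal Y$. A predictor $f:\mathcal X\to\mathbb R$ has loss $\mathcal L_e(f)=\mathbb E_e\,\ell(f(X),Y)$ and worst-case loss $\mathcal L_{\mathcal E}(f)=\sup_{e\in\mathcal E}\mathcal L_e(f)$. We write $\mathrm{Rad}(\delta)$ for an independent sign that equals $-1$ with probability $\delta$.

**Setting 1.** $\mathcal X$ is finite, $\mathcal Y=\{-1,1\}$, and $\ell(u,y)$ is either $\frac12(u-y)^2$ or $\log(1+e^{-uy})$. The class $\mathcal W$ consists of continuous functions $\mathbb R^d\to\mathbb R$. It is closed under multiplication by real scalars, and some member takes both signs.

Both losses have the form $\ell(u,y)=\psi(u)-\kappa uy$ with $\psi''>0$:

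- For the square loss, $\psi(u)=(u^2+1)/2$ and $\kappa=1$.
- For the logistic loss, $\psi(u)=\log(2\cosh(u/2))$ and $\kappa=\frac12$.

The prediction $u$ is optimal for a label of mean $\mu(u):=\psi'(u)/\kappa$. Put
$$J=\mu^{-1}\big((-1,1)\big),\qquad H(m)=\inf_u\{\psi(u)-\kappa mu\}.$$
The function $H$ is continuous and concave on $[-1,1]$, with $H(\pm1)=0$. The zero predictor $f_0$ has loss $H(0)\in\{\frac12,\log2\}$.

### 2.1 Notions of Invariance

Following Kamath et al. (2021), $\mathcal I_{\mathcal W}(\mathcal E)$ is the set of predictors $w\circ\varphi$, with $\varphi:\mathcal X\to\mathbb R^d$ arbitrary, such that
$$w\in\operatorname*{argmin}_{\bar w\in\mathcal W}\mathcal L_e(\bar w\circ\varphi)\quad\text{for all }e\in\mathcal E.$$
We write $\mathcal I(\mathcal E)$ when all heads are allowed, and $\mathcal I_{\mathcal S}(\mathcal E)$ for scalar linear heads.

We use two known facts. First, exact invariance is calibration in every environment (see Wald et al., 2021):
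$$f\in\mathcal I(\mathcal E)\iff \mathbb E_e\big[(Y-\mu(u))\,\mathbf 1\{f(X)=u\}\big]=0\ \text{ for all }u\in\mathbb R,\ e\in\mathcal E. \tag{1}$$
Indeed, an unrestricted optimal head satisfies $\mu(w(z))=\mathbb E_e[Y\mid\varphi(X)=z]$ whenever $z$ has positive probability, and averaging gives the right side. For the converse, take $\varphi=f$.

Second, let $\chi(u,y)=(y-\mu(u))u$. Comparing a head with its scalar multiples gives
$$\mathcal I_{\mathcal W}(\mathcal E)\subseteq\mathcal I_{\mathcal S}(\mathcal E)=\{f:\mathbb E_e\,\chi(f(X),Y)=0\text{ for all }e\in\mathcal E\}. \tag{2}$$
Comparing it with the zero head shows that every $f\in\mathcal I_{\mathcal S}(\mathcal E)$ has $\mathcal L_{\mathcal E}(f)\le H(0)$.

### 2.2 Algorithms

For finite $\mathcal E_{\rm tr}\subseteq\mathcal E$, let $\mathcal L_{\rm tr}$ be the average of $\mathcal L_e$ over $\mathcal E_{\rm tr}$. The algorithms $\mathsf{ERM}$, $\mathsf{IRM}$ and $\mathsf{IRM}_{\mathcal W}$ minimize $\mathcal L_{\rm tr}$ over all predictors, over $\mathcal I(\mathcal E_{\rm tr})$, and over $\mathcal I_{\mathcal W}(\mathcal E_{\rm tr})$, respectively. $\mathsf{IRMv1}$ replaces the equations in (2) by a squared penalty of weight $\lambda$. All losses are population losses.

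For finite $F\subset\mathbb R^d$, the *trace* of $\mathcal W$ on $F$ is $\mathcal W|_F=\{w|_F:w\in\mathcal W\}\subseteq\mathbb R^F$.

**Definition 1.** The class $\mathcal W$ is *limited* if at least one of the following holds.

- **(L1)** $\mathcal W=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^r$ and $h$ are definable in an o-minimal expansion of the real field.
- **(L2)** $\mathcal W$ is closed under adding constants, all its traces are closed, and $(g\circ w)|_F\notin\mathcal W|_F$ for some $w\in\mathcal W$, some strictly increasing $g$ and some finite $F$.

By Wilkie (1996), (L1) covers heads computed by a fixed finite expression in arithmetic operations, maxima, exponentials and logarithms. This includes bounded-degree polynomials and fixed architectures with ReLU, sigmoid, tanh or softmax units and a linear output layer. Condition (L2) covers infinite-dimensional classes, such as the additive models $\sum_{j=1}^d g_j(z_j)$ with $d\ge2$.

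### 2.3 Related Work

The closest work is Kamath et al. (2021). Besides the two-bit example, their Section 4 exhibits an exactly invariant predictor whose loss grows when an uninformative value of its feature becomes common. Our gray color below borrows that device. We arrange for exact IRM to reject such a predictor while $\mathsf{IRM}_{\mathcal W}$ is forced to adopt one.

Rosenfeld et al. (2021) construct nonlinear representations that are nearly invariant in training and fail on distant environments. In our examples all environments have the same support, and the offending predictor satisfies the constraints exactly on every one of them.

Several remedies for the two-bit example change the constraint. They use a kernel calibration penalty (Wald et al., 2021), label-conditional feature means (Huh and Baidya, 2022), or equality of risks (Chen et al., 2023). Our results concern enlarging the class of heads, and do not apply to those methods.

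For a single distribution, it is well known that minimizing a proper loss over a restricted class need not give calibration, and that optimality under post-processing does. See Błasiok et al. (2023) and the references there. A miscalibrated feasible point does not, however, tell us which predictor $\mathsf{IRM}_{\mathcal W}$ selects after optimizing over all representations. Nor does it tell us how that predictor compares with IRM and ERM out of distribution.

## 3 HOW BADLY CAN A NONLINEAR HEAD FAIL?

We keep the digit $X_1$ of the two-bit model and allow more than two colors $X_2$.

**Theorem 2.** *Under Setting 1, let $\mathcal W$ be limited, $\alpha\in(0,\frac12)$ and $\varepsilon>0$. There are a finite set $F$ of colors, a number $\gamma_0>0$, and a family*
$$\mathcal E=\{\mathcal D_{\beta,\gamma}:0\le\beta\le1,\ |\gamma|\le\gamma_0\}$$
*of full-support environments with $\mathcal X=\{-1,1\}\times F$, affine in $(\beta,\gamma)$. In each of them, $(X_1,Y)$ has the law given by $Y=\mathrm{Rad}(\frac12)$ and $X_1=Y\cdot\mathrm{Rad}(\alpha)$.*

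*There are also $\beta_0,\sigma>0$ and $f^*\in\mathcal I_{\mathcal W}(\mathcal E)$ such that the following hold for every finite $\mathcal E_{\rm tr}\subseteq\{\beta\le\beta_0\}$ not contained in a line.*

1. *$\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E)=\{f_0,f_{\sf IRM}\}$, where $f_{\sf IRM}(x)=\mu^{-1}(1-2\alpha)\,x_1$. Thus $\mathsf{IRM}$ has loss $H(1-2\alpha)$ in every environment.*
2. *$\mathsf{ERM}$ is within $\varepsilon$ of the Bayes loss in every environment. In particular, $\mathcal L_{\mathcal E}(f_{\sf ERM})\le H(1-2\alpha)+\varepsilon$.*
3. *Every $f\in\mathcal I_{\mathcal W}(\mathcal E_{\rm tr})$ with $\mathcal L_{\rm tr}(f)\le\mathcal L_{\rm tr}(f^*)$ lies outside $\mathcal I(\mathcal E)$ and satisfies*
$$\mathcal L_{\mathcal E}(f)>H(0)-\varepsilon.$$

*The same conclusions hold for almost every pair of training environments in $\{\beta\le\beta_0\}$ with $|\beta-\beta'|\le\sigma|\gamma-\gamma'|$. Under (L1), one can take $|F|=\max\{3,r+1\}$.*

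Part 3 covers every solution of $\mathsf{IRM}_{\mathcal W}$. If the infimum is not attained, it covers the tail of every minimizing sequence. Since $f^*\in\mathcal I_{\mathcal W}(\mathcal E)$, imposing the constraint on all of $\mathcal E$ does not help.

The separation is the largest possible for predictors that satisfy the constraints on $\mathcal E$. No such predictor has loss above $H(0)$, while $H(1-2\alpha)\to0$ as $\alpha\to0$. For linear heads three colors suffice, and the loss bound also holds for $\mathsf{IRMv1}$ with all sufficiently large $\lambda$ (Appendix B.3).

**Blind spots.** The construction needs a direction of miscalibration that no competing head can exploit.

**Definition 3.** A *blind spot* of $\mathcal W$ consists of a finite $F\subset\mathbb R^d$, a head $w\in\mathcal W$ with $w(F)\subset J\setminus\{0\}$, and a nonzero $v\in\mathbb R^F$ that is constant on each level set of $w|_F$, such that
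$$\langle v,\Delta\rangle\le\|\Delta\|^2\quad\text{for all }\Delta=(\bar w-w)|_F,\ \bar w\in\mathcal W. \tag{3}$$

Inequality (3) is the usual proximal normal inequality of nonsmooth analysis (Clarke et al., 1998). We also need to prescribe, approximately, some values of the head.

**Lemma 4.** *Let $\mathcal W$ be limited, $T\subset J\setminus\{0\}$ finite and $\eta>0$. There is a blind spot such that every point of $T$ is within $\eta$ of $w(F)$. Under (L1), one can take $|F|=\max\{|T|,r+1\}$.*

Given a blind spot, put $m_i=\mu(w(i))\ne0$ for $i\in F$. For a signed measure $Q$ on $F\times\{-1,1\}$, define its residual by
$$\operatorname{res}(Q)_i=\sum_y(y-m_i)\,Q(i,y).$$

**Lemma 5.** *For every blind spot and $\tau>0$ there is $t_0>0$ with the following property. Suppose $(Z,Y)\sim Q$, $\min_iQ(Z=i)\ge\tau$, and $\operatorname{res}(Q)=tv$ with $0\le t\le t_0$. Then $w$ minimizes $\mathbb E_Q\,\ell(\bar w(Z),Y)$ over $\bar w\in\mathcal W$.*

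Both lemmas are proved in Appendix A.

**The failure mode.** The colors are the points of a blind spot, and $f^*(x)=w(x_2)$. Red and green nearly determine the label, and dominate in training. Gray is nearly uninformative, and dominates at $\beta=1$.

Moving $\beta$ creates a small residual along $v$. Exact IRM detects this residual and discards the color, but $\mathcal W$ cannot detect it. Moving $\gamma$ ties a predictor's use of the digit on gray inputs to its behavior on red and green inputs.

Any feasible predictor that competes with $f^*$ must be almost perfect on red and green. The constraint (2) then forces it to nearly ignore the digit on gray, where the digit is the only useful signal. ERM has no such constraint. Appendix B gives the proof.

The theorem leaves no middle ground among classes with a bias term and closed traces.

**Corollary 6.** *Under Setting 1, suppose $\mathcal W$ is closed under adding constants and has closed traces. Then either $\mathsf{IRM}_{\mathcal W}$ coincides with $\mathsf{IRM}$ on every problem, or the conclusions of Theorem 2 hold for all $\alpha$ and $\varepsilon$.*

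The first alternative is the familiar post-processing argument (Appendix B.3). It occurs, for instance, for the class of all continuous monotone functions on $\mathbb R$.

## 4 IS ONE SPURIOUS BIT ENOUGH?

The color mechanism of Theorem 2 is tailored to $\mathcal W$. We now use exactly the color mechanism of Colored-MNIST:
$$(X_1,Y)\text{ has a fixed law},\qquad X_2=Y\cdot\mathrm{Rad}(\beta),\qquad 0<\beta<1. \tag{4}$$
Here the correlation of color and label ranges from nearly perfect to nearly reversed.

**Theorem 7.** *Under Setting 1, let $\mathcal W$ be limited and $K>1$. There are a family $\mathcal E$ of the form (4) with $Y$ uniform, a number $\beta_0>0$ and a predictor $f^*\in\mathcal I_{\mathcal W}(\mathcal E)$ such that the following hold for every finite $\mathcal E_{\rm tr}\subseteq\{\beta\le\beta_0\}$ with at least two elements.*

1. *$\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E)$, and its members depend only on $X_1$. $\mathsf{IRM}$ returns $f_{\sf IRM}=\mu^{-1}(\mathbb E[Y\mid X_1])$, which minimizes $\mathcal L_{\mathcal E}$ over all predictors.*
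2. *Every $f$ with $\mathcal L_{\rm tr}(f)\le\mathcal L_{\rm tr}(f^*)$, and hence every solution of $\mathsf{IRM}_{\mathcal W}$, satisfies*
$$\mathcal L_{\mathcal E}(f)>K\,\mathcal L_{\mathcal E}(f_{\sf IRM}).$$
*The same inequality holds for worst-case classification error.*

In the construction, the digit carries two forecasts of the label, one much sharper than the other, in an order determined by the label. The representation uses the color to choose between them. It picks the sharp forecast when the color is right and the blunt one when the color is wrong.

The same head is optimal for both forecasts, and so it is optimal for every $\beta$. The blunt forecast is miscalibrated along a blind spot. Most of the proof (Appendix C) shows that, generically, this leaves no exactly invariant way to use the color.

## 5 DISCUSSION

The gap found by Kamath et al. (2021) is not specific to linear heads. Passing to any other limited class neither closes it nor reduces its worst-case size. A guarantee for such a method must therefore restrict the environments or the representations.

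Our examples depend on $\mathcal W$, and the miscalibration of $f^*$ can be very small. The success of exact IRM on them relies on population constraints, and we make no finite-sample claim. Also, Theorem 7 makes no comparison with ERM. We do not know whether every limited class can be made worse than ERM within the model (4).

## A More details on blind spots (from Section 3)

### A.1 Proof of Lemma 4

Write $C=\mathcal W|_F$. Suppose $\xi\notin C$ has a nearest point $w|_F$ in $C$. Then $v=2(\xi-w|_F)$ is nonzero, and expanding $\|\Delta-v/2\|^2\ge\|v/2\|^2$ gives (3). It remains to choose $F$ and $\xi$.

**Case (L1).** We use these facts about sets definable in an o-minimal structure (van den Dries, 1998, Chapter 4):

- Definable maps do not increase dimension.
- A definable subset of $\mathbb R^n$ of dimension less than $n$ has empty interior.
- A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A=\dim\overline A$.

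Enlarge $T$ within $J\setminus\{0\}$ to size $n=\max\{|T|,r+1\}$. Some head is continuous and takes both signs, so a multiple $w_0$ of it has range containing $T$. Choose $F$ so that $w_0:F\to T$ is a bijection. Let $\mathbb B$ be an open ball around $w_0|_F$, of radius less than $\eta$, whose vectors all have distinct coordinates in $J\setminus\{0\}$.

The set $A=C\cap\mathbb B$ is nonempty and definable, and $\dim C\le r<n$. By the third fact, some $a\in A$ lies outside the closure of $\overline A\setminus A$. Hence there is a closed ball $\mathbb B'\subset\mathbb B$ centered at $a$, of radius $\tau>0$, for which $C\cap\mathbb B'$ is compact.

Since $C$ has empty interior, we can choose $\xi\notin C$ with $\|\xi-a\|<\tau/2$. Points outside $\mathbb B'$ are farther from $\xi$ than $a$ is. So $\xi$ has a nearest point in $C$, and it lies in $\mathbb B'$. Its coordinates are distinct, so $v$ is trivially constant on level sets.

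**Case (L2).** Let $w_0,g,F_0$ witness (L2). Constants belong to $\mathcal W$, so $w_0$ is not constant on $F_0$. Choose $R\in J$ with $R>0$ and $T\subset(-R,R)$.

The class $\mathcal W$ is preserved by increasing affine maps of the output. We may therefore assume that $w_0$ and $g\circ w_0$ both have minimum $-R$ and maximum $R$ on $F_0$. Replace $g$ by its piecewise linear interpolant on $w_0(F_0)$.

By continuity, $w_0$ attains every value in $[-R,R]$. Enlarge $F_0$ to a finite $F\subset w_0^{-1}([-R,R])$ on which consecutive values of $w_0$, and of $g\circ w_0$, differ by less than $\eta/2$. For $s\in[0,1]$ put
$$\xi_s=\big((1-s)w_0+s\,g\circ w_0\big)\big|_F.$$
These vectors have the same ordering, the same ties, and extreme coordinates $\pm R$. The gaps between consecutive distinct coordinates are less than $\eta/2$, and are bounded below uniformly in $s$.

Since $C$ is closed, $\xi_0\in C$ and $\xi_1\notin C$, there is a largest $s_*<1$ with $\xi_{s_*}\in C$. Take $\xi=\xi_s$ with $s>s_*$, and let $w|_F$ be a nearest point of $C$. Its distance from $\xi$ is at most $\|\xi_s-\xi_{s_*}\|$. For $s$ close enough to $s_*$, it follows that:

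- $w(F)\subset J$;
- every point of $T$ is within $\eta/2$ of $w(F)$;
- $w(i)=w(j)$ implies $\xi(i)=\xi(j)$, and so $v_i=v_j$.

Finally, add a small constant to $w$ to make its values on $F$ nonzero. This preserves (3), because $C$ is invariant under adding constants. ∎

### A.2 Proof of Lemma 5

Define
$$\Psi(\Delta)=\sum_{i\in F}\big[\psi(w(i)+\Delta_i)-\psi(w(i))-\psi'(w(i))\Delta_i\big].$$
Every term is nonnegative. Since $\psi''$ is positive and continuous, there is $c>0$ with $\Psi(\Delta)\ge c\|\Delta\|^2$ for $\|\Delta\|\le1$. Convexity then gives $\Psi(\Delta)\ge c\|\Delta\|$ for $\|\Delta\|\ge1$.

For $\Delta=(\bar w-w)|_F$, the identity $\psi'(w(i))=\kappa m_i$ gives
$$\mathbb E_Q\,\ell(\bar w(Z),Y)-\mathbb E_Q\,\ell(w(Z),Y)\ge\tau\Psi(\Delta)-\kappa t\langle v,\Delta\rangle.$$
By (3) and Cauchy–Schwarz,
$$\langle v,\Delta\rangle\le\max\{1,\|v\|\}\min\{\|\Delta\|^2,\|\Delta\|\}.$$
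So $t_0=\tau c/\max\{1,\|v\|\}$ suffices. ∎

### A.3 Laws with a prescribed residual

In both constructions $m$ takes both signs. Let $\mathcal P$ be the set of positive probability vectors $P$ on $F$ with $\langle P,m\rangle=0$. Its linear span is $m^\perp$. For $P\in\mathcal P$, the law
$$Q_P(i,y)=P_i(1+ym_i)/2$$
has a uniform label and zero residual. The loss of $w$ under it is $\sum_iP_iH(m_i)$.

Choose $\pi\in\mathbb R^F$ with $\sum_i\pi_i=0$ and $\langle\pi,m\rangle=-\sum_iv_i$, and put
$$\Xi(i,y)=\big(yv_i+\pi_i(1+ym_i)\big)/2.$$
Then $\sum_i\Xi(i,y)=0$ for both $y$, and $\operatorname{res}(\Xi)=v$. For small $t$, therefore, $Q_P+t\Xi$ is a full-support law with a uniform label and residual $tv$.

## B More details on the failure of $\mathsf{IRM}_{\mathcal W}$ (from Section 3)

### B.1 The environments

We make the following choices in order.

**Step 1: the colors.** For both losses, $\chi(u,y)\to0$ as $\ell(u,y)\to0$. Choose $\delta\in(0,1)$ such that
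$$\ell(u,y)\le\delta\implies|\chi(u,y)|\le\varepsilon/8, \tag{5}$$
and put $\beta_0=\alpha\delta/32$.

Lemma 4 gives a blind spot with distinct points $z_1,z_{-1},z_0$ (red, green, gray) whose $m$-values are as close as we wish to $1,-1,0$. Under (L1) it has $\max\{3,r+1\}$ points. If the values are close enough, there are a nonempty relatively open $\mathcal U\subseteq\mathcal P$ and a vector $P^1\in\mathcal P$ with
$$Q_P(z_y,y)>\tfrac14\ \ (y=\pm1),\qquad \sum_iP_iH(m_i)<\beta_0\qquad\text{for all }P\in\mathcal U, \tag{6}$$
$$P^1_{z_0}H(m_{z_0})>H(0)-\varepsilon/2.$$
For $\mathcal U$, put mass about $\frac12$ on each of $z_{\pm1}$. For $P^1$, put almost all mass on $z_0$. In both cases give the remaining points tiny positive masses, and adjust the masses of $z_{\pm1}$ to obtain $\langle P,m\rangle=0$.

**Step 2: the gray endpoint.** For a law $Q$ on $F\times\{-1,1\}$, let $\mathcal D[Q]$ draw $(X_2,Y)\sim Q$ and set $X_1=Y\cdot\mathrm{Rad}(\alpha)$. With $a=1-2\alpha$, the conditional mean of $Y$ under $\mathcal D[Q_P]$ is
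$$M(x_1,i)=\frac{ax_1+m_i}{1+ax_1m_i}\in(-1,1),$$
which does not depend on $P$. By continuity, there is $\rho>0$ such that any $s,s'$ within $\rho$ of the same $M(x)$ lie in $(-1,1)$ and satisfy
$$\psi(\mu^{-1}(s'))-\kappa s\,\mu^{-1}(s')\le H(s)+\varepsilon. \tag{7}$$

Put $Q^1=Q_{P^1}+t\Xi$ and $\mathcal D^1=\mathcal D[Q^1]$. Take $t>0$ so small that $Q^1$ is positive, $w$ is optimal for $Q^1$ (Lemma 5), the conditional means of $\mathcal D^1$ are within $\rho/2$ of $M$, and
$$Q^1(X_2=z_0)\,H(y_0)>H(0)-\varepsilon/2,\qquad y_0:=\mathbb E_{Q^1}[Y\mid X_2=z_0]. \tag{8}$$

**Step 3: the red and green endpoint.** For nonempty $I\subseteq F$, let $c_I=\mathbb E_{Q^1}[Y\mid X_2\in I]$, and consider the equation
$$\sum_{i\in I}P_i(m_i-c_I)=0. \tag{9}$$
Finitely many proper affine subspaces cannot cover $\mathcal U$. So we may choose $P^0\in\mathcal U$ such that every equation (9) that holds at $P^0$ holds on all of $\mathcal P$. Put $\mathcal D^0=\mathcal D[Q_{P^0}]$.

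**Step 4: the second direction.** Let $\mathcal N$ be the space of arrays $\nu\in\mathbb R^{F\times\{-1,1\}}$ with $\sum_i\nu_{i,y}=0$ for both $y$. Define a signed measure and a reference array by
$$N_\nu(x_1,i,y)=x_1y\,\nu_{i,y},\qquad \nu^*_{i,y}=\mathbf 1\{i=z_0\}-\mathbf 1\{i=z_y\}.$$
Adding $N_\nu$ to a distribution changes neither the law of $(X_1,Y)$ nor that of $(X_2,Y)$.

For a signed measure $G$, write $\langle G,\chi_f\rangle=\sum_{x,y}G(x,y)\chi(f(x),y)$. The set $\mathcal K=\{f:\mathcal L_{\mathcal D^0}(f)\le1\}$ is compact, since $\mathcal D^0$ gives both labels positive mass at every input.

For nonempty $S\subseteq\mathcal X$, put $\zeta^S_i=\mathbf 1_S(1,i)-\mathbf 1_S(-1,i)$ and $c^S=\mathbb E_{\mathcal D^0}[Y\mid X\in S]\in(-1,1)$. If $\zeta^S$ is not constant, then
$$\nu\mapsto\sum_{i,y}\zeta^S_i(1-yc^S)\,\nu_{i,y} \tag{10}$$
is a nonzero linear functional on $\mathcal N$. Choose $\nu\in\mathcal N$ close to $\nu^*$ and outside the kernels of all these functionals. Taking it close enough, and taking $\sigma>0$ small enough, we have
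$$|\langle N_\nu-N_{\nu^*},\chi_f\rangle|\le\varepsilon/4,\qquad \sigma|\langle\mathcal D^1-\mathcal D^0,\chi_f\rangle|\le\varepsilon/4\qquad\text{for all }f\in\mathcal K. \tag{11}$$

**Step 5: the family.** Set
$$\mathcal D_{\beta,\gamma}=(1-\beta)\mathcal D^0+\beta\mathcal D^1+\gamma N_\nu.$$
At $\gamma=0$, the conditional means are weighted averages of those of $\mathcal D^0$ and $\mathcal D^1$, so they are within $\rho/2$ of $M$. Choose $\gamma_0>0$ so small that $\gamma_0|N_\nu|\le\frac14\min\{\mathcal D^0,\mathcal D^1\}$ pointwise, and all conditional means in $\mathcal E$ are within $\rho$ of $M$.

Every environment now has full support and the required law of $(X_1,Y)$. Its law of $(X_2,Y)$ is $(1-\beta)Q_{P^0}+\beta Q^1$, and $w$ is optimal for both components. Hence $f^*(x):=w(x_2)$ belongs to $\mathcal I_{\mathcal W}(\mathcal E)$.

### B.2 Proof of Theorem 2

**Part 1.** The equations in (1) and (2) are affine in $(\beta,\gamma)$. If they hold on a set not contained in a line, they hold on all of $\mathcal E$. For such $\mathcal E_{\rm tr}$ we get $\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E)$ and $\mathcal I_{\mathcal S}(\mathcal E_{\rm tr})=\mathcal I_{\mathcal S}(\mathcal E)$.

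For pairs we use the argument of Kamath et al. (2021, Section 5). For each nonempty $S\subseteq\mathcal X$, the quantity $\mathbb E_{\beta,\gamma}[Y\mid X\in S]$ is a rational function. It is either constant or takes different values at almost every pair. There are finitely many $S$, so (1) gives $\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E)$ for almost every pair.

Both $f_0$ and $f_{\sf IRM}$ lie in $\mathcal I(\mathcal E)$, because the law of $(X_1,Y)$ is fixed. Conversely, let $f\in\mathcal I(\mathcal E)$, and let $S$ be a nonempty level set of $f$. By (1) at $\mathcal D^0$, we have $\mu(f)=c^S$ on $S$. The coefficient of $\gamma$ in (1) is then the value of (10) at $\nu$, and it must vanish. Hence $\zeta^S$ is constant. So $S$ is $\{x_1=1\}$, or $\{x_1=-1\}$, or $\{x_2\in I\}$ for some $I\subseteq F$.

If some level set has one of the first two forms, no level set can have the third. In that case $f$ depends only on $x_1$, takes two values, and equals $f_{\sf IRM}$ by (1).

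Otherwise, choose $k$ with $v_k\ne0$, and let $\{x_2\in I\}$ be the level set with $k\in I$. By (1) at $\mathcal D^1$ and $\mathcal D^0$, equation (9) holds at $P^0$. It therefore holds on $\mathcal P$ and on its span $m^\perp$. So for some $\lambda$,
$$\mathbf 1\{i\in I\}(m_i-c_I)=\lambda m_i\quad\text{for all }i\in F.$$
Suppose $I\ne F$. No $m_i$ is zero, so $\lambda=0$. Thus $m=c_I$ on $I$, and consequently $v=v_k$ on $I$. The definition of $c_I$ now gives
$$0=\sum_{i\in I}\operatorname{res}(Q^1)_i=t|I|v_k,$$
a contradiction. Hence $I=F$, and $f=f_0$ because $Y$ is uniform. Finally, $H(1-2\alpha)<H(0)$, so IRM selects $f_{\sf IRM}$.

**Part 2.** The average $\bar{\mathcal D}$ of the training environments belongs to $\mathcal E$, and $f_{\sf ERM}(x)=\mu^{-1}(\mathbb E_{\bar{\mathcal D}}[Y\mid x])$. For any $e\in\mathcal E$, apply (7) with $s=\mathbb E_e[Y\mid x]$ and $s'=\mathbb E_{\bar{\mathcal D}}[Y\mid x]$, and average over $x$. The Bayes loss is at most $\mathcal L_e(f_{\sf IRM})=H(1-2\alpha)$.

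**Part 3.** Optimality of $w$ gives $\mathcal L_{\mathcal D^1}(f^*)\le H(0)<1$. Together with (6), this gives
$$\mathcal L_{\rm tr}(f^*)<2\beta_0=\alpha\delta/16.$$
Let $f\in\mathcal I_{\mathcal W}(\mathcal E_{\rm tr})$ have $\mathcal L_{\rm tr}(f)\le\mathcal L_{\rm tr}(f^*)$. Concavity gives $H(1-2\alpha)\ge2\alpha H(0)\ge\alpha$. So $f$ has smaller training loss than both members of $\mathcal I(\mathcal E)$, and is neither of them.

By Step 5, $\bar{\mathcal D}\ge\mathcal D^0/4$ pointwise, so $f\in\mathcal K$. By (6), $\bar{\mathcal D}(x_1,z_y,y)\ge\alpha/16$ for all four pairs $(x_1,y)$. Hence $\ell(f(x_1,z_y),y)\le\delta$, and (5) gives
$$|\chi(f(x_1,z_y),y)|\le\varepsilon/8. \tag{12}$$

We claim that $|\langle N_\nu,\chi_f\rangle|\le\varepsilon/4$. If $\mathcal E_{\rm tr}$ is not contained in a line, this quantity is zero by (2). For a pair of distinct environments with $|\beta-\beta'|\le\sigma|\gamma-\gamma'|$, subtracting their equations in (2) gives
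$$(\gamma-\gamma')\langle N_\nu,\chi_f\rangle=-(\beta-\beta')\langle\mathcal D^1-\mathcal D^0,\chi_f\rangle,$$
and the claim follows from (11). In both cases, (11) then gives $|\langle N_{\nu^*},\chi_f\rangle|\le\varepsilon/2$.

Put $\Gamma=f(1,z_0)-f(-1,z_0)$. Since $\chi(u,1)-\chi(u,-1)=2u$,
$$\langle N_{\nu^*},\chi_f\rangle=2\Gamma-\sum_{x_1,y}x_1y\,\chi(f(x_1,z_y),y).$$
By (12), we conclude that $|\Gamma|\le\varepsilon/2$.

Under $\mathcal D^1$, condition on $X_2=z_0$, and let $\bar u$ be the conditional mean of $f(X)$. On this event $|f(X)-\bar u|\le|\Gamma|$. Jensen's inequality gives
$$\mathbb E[\ell(f(X),Y)\mid X_2=z_0]\ge\psi(\bar u)-\kappa\bar uy_0-|\Gamma|\ge H(y_0)-\varepsilon/2.$$
The loss is nonnegative on the other colors, so (8) gives $\mathcal L_{\mathcal D^1}(f)>H(0)-\varepsilon$. ∎

### B.3 Consequences

**The penalized objective.** Take $\mathcal W=\mathcal S$ and fix $\mathcal E_{\rm tr}$ as in Theorem 2. The predictor $f^*$ has zero penalty. So every minimizer $f_\lambda$ of $\mathsf{IRMv1}$ has $\mathcal L_{\rm tr}(f_\lambda)\le\mathcal L_{\rm tr}(f^*)$, lies in $\mathcal K$, and has unweighted penalty $O(1/\lambda)$. Every limit point as $\lambda\to\infty$ therefore satisfies the hypotheses of Part 3. By compactness and continuity, $\mathcal L_{\mathcal D^1}(f_\lambda)>H(0)-\varepsilon$ for all large $\lambda$.

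**Proof of Corollary 6.** If (L2) holds, apply Theorem 2. Otherwise every trace is closed under strictly increasing maps of the output.

Let $f=w\circ\varphi\in\mathcal I_{\mathcal W}(\mathcal E)$. For small $|s|$, the predictor $f+s\mathbf 1\{f=u\}$ is a strictly increasing function of $f$. It thus equals $\bar w\circ\varphi$ for some $\bar w\in\mathcal W$. Differentiating its loss at $s=0$ gives (1).

Conversely, let $f\in\mathcal I(\mathcal E)$. Choose a head $w$ whose range contains $f(\mathcal X)$, and let $\varphi(x)$ be a preimage of $f(x)$ that depends only on $f(x)$. By (1), $w$ is optimal among all functions of $\varphi$. ∎

## C More details on one spurious bit (from Section 4)

We prove Theorem 7. It is convenient to use the endpoints $\beta=0$ and $\beta=1$ of (4) as well.

### C.1 A limiting example

Choose $\alpha\in(0,\frac12)$ with $KH(1-2\alpha)<H(0)$. Then choose $\delta\in(0,\frac12)$ so that $s=1-2\delta$ satisfies $H(s)<\alpha(1-\delta)H(0)/2$.

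Let $Y$ be uniform. Draw two forecasts $Z^0,Z^1$ so that, independently of $Y$,
$$(YZ^0,YZ^1)=\begin{cases}(1,s)&\text{with probability }1-\delta,\\ (s,-s)&\text{with probability }\delta(1-\delta),\\ (-s,-s)&\text{with probability }\delta^2.\end{cases}$$
Then $\mathbb E[Y\mid Z^0]=Z^0$ and $\mathbb E[Y\mid Z^1]=Z^1$. With $\Omega=Y\cdot\mathrm{Rad}(\alpha)$, define the digit
$$X_1=\begin{cases}(Z^0,Z^1,\Omega)&\text{if }Y=1,\\ (Z^1,Z^0,\Omega)&\text{if }Y=-1.\end{cases} \tag{13}$$

The only digits that occur with both labels form the set $\mathcal A^*=\{(s,-s,\pm1)\}$. Write $L^*=\mathbb E\,H(\mathbb E[Y\mid X_1])$ and $L^0=\mathbb E\,H(\mathbb E[Y\mid Z^0])$. Then
$$\Pr[X_1\in\mathcal A^*]=\delta(1-\delta),\qquad L^*=\delta(1-\delta)H(1-2\alpha),\qquad L^0=\delta H(s).$$
Each $(x,y)\in\mathcal A^*\times\{-1,1\}$ has probability at least $\alpha\delta(1-\delta)/2$. Our choices of $\alpha$ and $\delta$ therefore give
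$$KL^*<H(0)\Pr[X_1\in\mathcal A^*],\qquad L^0<H(0)\min_{x\in\mathcal A^*,\,y}\Pr[X_1=x,Y=y]. \tag{14}$$

### C.2 Moving the example onto a blind spot

By Lemma 4, there is a sequence of blind spots in which $m$ takes at least five values and four distinguished points have $m$-values tending to $\pm1,\pm s$. Identify these points with their limits.

There are $P^0,P^1\in\mathcal P$ such that $Q_{P^0}$ and $Q_{P^1}$ converge in total variation to the laws of $(Z^0,Y)$ and $(Z^1,Y)$ above. To obtain them, give the unused points vanishing positive total mass, and restore $\langle P,m\rangle=0$ using the points $\pm s$.

Given each label, pass each forecast of C.1 through a maximal coupling with its new conditional law. Then mix the resulting joint law with a vanishing amount of the product coupling. This gives full-support couplings of the new conditional laws that converge to the old couplings.

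Define $X_1$ by (13). It takes values in $\mathcal A=F\times F\times\{-1,1\}$. The function $H$ is continuous and bounded, and the limiting law has finite support, so all quantities in (14) converge. Fix a blind spot far enough along the sequence that (14) holds.

Describe a law of $(X_1,Y)$ by $p(x)=\Pr[X_1=x,Y=1]$ and $q(x)=\Pr[X_1=x,Y=-1]$. For $I\subseteq F$, let $R_I$ and $C_I$ be the sets of digits whose first and second coordinate, respectively, lies in $I$. Define
$$\varphi((i,j,\omega),x_2)=\begin{cases}i&\text{if }x_2=1,\\ j&\text{if }x_2=-1,\end{cases}\qquad \tilde\varphi(x_1,x_2)=\varphi(x_1,-x_2),\qquad f^*=w\circ\varphi.$$
Let $Q^0$ and $Q^1$ be the laws of $(\varphi(X),Y)$ at $\beta=0$ and $\beta=1$. Their residuals are
$$\begin{aligned}\operatorname{res}(Q^0)_i&=(1-m_i)\,p(R_{\{i\}})-(1+m_i)\,q(C_{\{i\}}),\\ \operatorname{res}(Q^1)_i&=(1-m_i)\,p(C_{\{i\}})-(1+m_i)\,q(R_{\{i\}}).\end{aligned} \tag{15}$$

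Let $\Lambda$ be the linear space of all $(p,q)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}$ such that
$$p(\mathcal A)=q(\mathcal A),\qquad\operatorname{res}(Q^0)=0,\qquad\operatorname{res}(Q^1)=tv\ \text{ for some }t\in\mathbb R.$$
Under (13), $\varphi(X)$ equals $Z^0$ at $\beta=0$ and $Z^1$ at $\beta=1$. So the law just constructed is a positive point of $\Lambda$ with $t=0$.

The linear functional $t$ is not identically zero on $\Lambda$. Indeed, each $\Xi(\cdot,y)$ sums to zero, so there are signed arrays $p,q$ whose row and column sums give $Q^0=0$ and $Q^1=\Xi$.

Near our positive point there is thus a nonempty relatively open subset of $\Lambda\cap\{p(\mathcal A)=\frac12\}$ on which:

- $p$ and $q$ are positive, and $t>0$;
- $w$ is optimal for both $Q^0$ and $Q^1$, by Lemma 5;
- (14) holds, with $L^0=\mathcal L_{\beta=0}(f^*)$.

The cone over this set is open in $\Lambda$. We may therefore choose $(p,q)$ in it generically, meaning that each of the finitely many quadratic forms
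$$p(A)q(A)-p(B)q(B),\qquad A,B\subseteq\mathcal A, \tag{16}$$
that vanishes at $(p,q)$ vanishes on all of $\Lambda$.

This choice defines $\mathcal E$. The law of $(\varphi(X),Y)$ at $\beta$ is $(1-\beta)Q^0+\beta Q^1$, so $f^*\in\mathcal I_{\mathcal W}(\mathcal E)$.

### C.3 Proof of Part 1

The equations (1) are affine in $\beta$. Hence $\mathcal I(\mathcal E_{\rm tr})=\mathcal I(\mathcal E)$, and every $f$ in this set satisfies (1) at both endpoints.

Let $S=(A\times\{1\})\cup(B\times\{-1\})$ be a nonempty level set of such an $f$, with $\mu(f)=c$ on $S$. Full support gives $|c|<1$. At the endpoints, (1) reads
$$(1-c)p(A)=(1+c)q(B),\qquad(1-c)p(B)=(1+c)q(A). \tag{17}$$
In particular, $A$ and $B$ are both nonempty.

**Claim.** *Either $A=B$, or $S$ equals $\varphi^{-1}(I)$ or $\tilde\varphi^{-1}(I)$ for a set $I\subseteq F$ on which $v$ vanishes.*

*Proof.* By (17), the form (16) vanishes at our point, and hence on $\Lambda$. Its four linear factors are nonzero on $\Lambda$. By unique factorization, the form $p(A)$ is proportional on $\Lambda$ to either $p(B)$ or $q(B)$.

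A linear form $\langle\pi,p\rangle-\langle\pi',q\rangle$ that vanishes on $\Lambda$ is a combination of $p(\mathcal A)-q(\mathcal A)$ and the forms in (15). So there are $\lambda\in\mathbb R$ and $a,b\in\mathbb R^F$ with
$$\begin{aligned}\pi(i,j,\omega)&=\lambda+a_i(1-m_i)+b_j(1-m_j),\\ \pi'(i,j,\omega)&=\lambda+a_j(1+m_j)+b_i(1+m_i).\end{aligned} \tag{18}$$

*Case 1: $p(A)=\theta\,p(B)$ on $\Lambda$.* Here $\theta>0$. Apply (18) with $\pi=\mathbf 1_A-\theta\mathbf 1_B$ and $\pi'=0$. The second line shows that $a_j(1+m_j)$ and $b_i(1+m_i)$ are constants $\bar a$ and $\bar b$, with $\lambda=-\bar a-\bar b$. Thus
$$\pi(i,j,\omega)=\lambda+\bar a\,\frac{1-m_i}{1+m_i}+\bar b\,\frac{1-m_j}{1+m_j}.$$
The function $\pi$ takes at most four values, while $m$ takes at least five. So $\bar a=\bar b=0$. Then $\pi=0$, and $A=B$.

*Case 2: $p(A)$ is proportional to $q(B)$ on $\Lambda$.* The constant is determined by (17). So (18) holds with $\pi=(1-c)\mathbf 1_A$ and $\pi'=(1+c)\mathbf 1_B$.

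Each of the sequences $a_i(1-m_i)$ and $a_i(1+m_i)$ then takes at most two values, so the pair takes at most four. When $a_i\ne0$, the pair determines $m_i$. Since $m$ takes at least five values, some $a_i$ is zero. Both sequences therefore take the value zero, and each is constant on the support of $a$. It follows that $a$ and $m$ are constant on that support, which is a proper subset of $F$. The same holds for $b$.

If both $a$ and $b$ were nonzero, $\pi$ would take the values $\lambda,\lambda+h,\lambda+h',\lambda+h+h'$ with $h,h'\ne0$. At least three of these are distinct, which is impossible. If $a=b=0$, then $A=B=\mathcal A$.

Suppose $b=0$ and $a=\bar a\mathbf 1_I\ne0$, with $m=\bar m$ on $I$. Then $\pi$ takes the two values $\lambda$ and $\lambda+\bar a(1-\bar m)$, and $\pi'$ takes the two values $\lambda$ and $\lambda+\bar a(1+\bar m)$. In each pair one value is zero. If $\lambda\ne0$, this forces $\bar m=0$, which Definition 3 excludes.

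Hence $\lambda=0$, which gives $A=R_I$, $B=C_I$ and $c=\bar m$. That is, $S=\varphi^{-1}(I)$. The second equation of (17) now says $\sum_{i\in I}\operatorname{res}(Q^1)_i=0$. Since $t>0$ and $v$ is constant on $I$, $v$ vanishes on $I$.

If instead $a=0$ and $b\ne0$, the same argument gives $A=C_I$, $B=R_I$ and $c=\bar m$. Then $S=\tilde\varphi^{-1}(I)$, and the first equation of (17) shows that $v$ vanishes on $I$. This proves the claim.

Now suppose $f$ has a level set $S=\varphi^{-1}(I)$ as in the claim. Choose $i\in I$, a sign $\omega$, and $k$ with $v_k\ne0$. Let $S'$ be the level set containing $((i,k,\omega),-1)$. At this input $\varphi=k$ and $\tilde\varphi=i$. Since $k\notin I$, we have $S'\ne S$. Each form that the claim allows for $S'$ is impossible:

- If its two color slices agree, it contains $((i,k,\omega),1)$, which belongs to $S$.
- If $S'=\varphi^{-1}(I')$, then $k\in I'$, although $v_k\ne0$.
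- If $S'=\tilde\varphi^{-1}(I')$, then $i\in I'$, so $((i,i,\omega),1)$ lies in both $S$ and $S'$.

Exchanging the two colors in this argument rules out $S=\tilde\varphi^{-1}(I)$. Hence every level set has $A=B$, and $f$ depends only on $X_1$.

The predictor $f_{\sf IRM}$ is invariant and is the unique best function of $X_1$, so IRM returns it. Its loss is $L^*$ in every environment. At $\beta=\frac12$ the color is independent of $(X_1,Y)$, so no predictor has loss below $L^*$ there. Thus $f_{\sf IRM}$ minimizes $\mathcal L_{\mathcal E}$.

### C.4 Proof of Part 2

Using (14), choose $\beta_0\in(0,1)$ with
$$L^0+\frac{\beta_0}{1-\beta_0}H(0)<H(0)\min_{x\in\mathcal A^*}\min\{p(x),q(x)\}. \tag{19}$$
Let $\bar\beta\le\beta_0$ be the average training parameter, and suppose $\mathcal L_{\rm tr}(f)\le\mathcal L_{\rm tr}(f^*)$. Optimality of $w$ gives $\mathcal L_{\beta=1}(f^*)\le H(0)$, so
$$(1-\bar\beta)\,\mathcal L_{\beta=0}(f)\le\mathcal L_{\rm tr}(f)\le(1-\bar\beta)L^0+\bar\beta H(0).$$
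Hence $\mathcal L_{\beta=0}(f)$ is at most the left side of (19).

At $\beta=0$ the color equals the label, and $\ell(u,y)\ge H(0)$ whenever $uy\le0$. So (19) forces $x_2f(x,x_2)>0$ for all $x\in\mathcal A^*$ and both colors $x_2$. In other words, $f$ follows the color on $\mathcal A^*$.

In environment $\beta$, the classification error of $f$ is therefore at least $\beta\Pr[X_1\in\mathcal A^*]$, and its loss is at least $H(0)$ times that. Letting $\beta\to1$ and using (14),
$$\mathcal L_{\mathcal E}(f)\ge H(0)\Pr[X_1\in\mathcal A^*]>KL^*=K\,\mathcal L_{\mathcal E}(f_{\sf IRM}).$$

Finally, the classification error of $f_{\sf IRM}$ is at most $L^*/H(0)$ in every environment. The worst-case classification error of $f$ is at least $\Pr[X_1\in\mathcal A^*]>KL^*/H(0)$. ∎
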